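# The Price of Non-decreasing Payments in Core-Selecting Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A payment rule for a combinatorial auction is *non-decreasing* if a bidder who raises his bids without changing the allocation never pays less. For single-minded bidders, this property is compatible with charging the minimum revenue in the core. We ask how much more a non-decreasing core-selecting rule must charge when bidders may bid on several bundles. With $k$ winners, we prove that the best worst-case factor over all domains and bid profiles is exactly $(k+1)/2$. We then require monotonicity only in a bidder's winning bid. The best factor becomes sublinear, but only barely: for large $k$, it lies between $k/2^{7\sqrt{\log k}}$ and $O(k\log\log k/\log k)$. Both lower bounds use at most $2k$ bidders, at most two bundles per bidder, and no ties.

## 1 Introduction

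In a combinatorial auction (CA), bidders place bids on bundles of goods, and the auctioneer accepts a compatible set of bids of highest total value. Deciding what the winners should pay is more delicate. One would like prices to be no higher than competition requires. One would also like a higher bid on the same allocation never to earn a lower price. We quantify the conflict between these two aims.

### 1.1 Minimum-Revenue Core Payments

Payments are in the *core* if no coalition of bidders could, according to the bids, offer the seller a better deal [Day and Milgrom, 2008]. Among core payments, those of minimum revenue minimize the sum of the bidders' possible gains from misreporting [Day and Raghavan, 2007]. This is why the VCG-nearest rule used in spectrum auctions selects such a point [Day and Cramton, 2012]. The minimum core revenue also serves as a benchmark for truthful mechanisms [Goel *et al.*, 2015].

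### 1.2 Background on Non-decreasing Rules

Bosshard *et al.* [2018] introduced non-decreasing payment rules and designed a fast algorithm for computing their approximate equilibria. They showed that VCG-nearest lacks the property. Their corrigendum shows that the proxy and proportional rules lack it too, and names first price as the only non-decreasing core-selecting rule known to the authors.

Later positive results concern single-minded bidders. For these, Markakis and Tsikiridis [2019] found non-decreasing rules that always charge the minimum core revenue. In the same setting, Fritsch *et al.* [2022] proved the property for the proxy and proportional rules, and gave sufficient conditions under which VCG-nearest has it. For multi-minded bidders, it is known that minimum-revenue rules can be manipulated through bids on additional bundles [Beck and Ott, 2013; Bosshard and Seuken, 2021]. We are not aware of earlier work that bounds the extra revenue needed to make payments non-decreasing.

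Two related questions have been studied: whether the *total* revenue is monotone in the bids [Lamy, 2010], and how *fast* a winner's payment rises with his bid [Abhishek and Hajek, 2012].

### 1.3 Overview of our Contributions

We call the worst-case ratio between the revenue of a core-selecting rule and the minimum core revenue its *overcharge*. Both revenues are evaluated at the same bids, so our results make no assumption or claim about equilibrium behavior. First price has infinite overcharge, since the minimum core revenue can be zero.

In Section 3, we give a non-decreasing core-selecting rule with overcharge at most $(k+1)/2$ for $k$ winners, and we prove that this is optimal. Allowing a second bundle per bidder thus raises the best possible overcharge from $1$ to $(k+1)/2$, and further bundles cost nothing more.

That lower bound is driven by changes to losing bids. A designer might tolerate such effects and only wish to exclude the anomaly in the corrigendum, where a bidder pays less after offering more for the very bundle he wins. Our main technical result, in Section 4, is that this weaker requirement already forces an overcharge of $k^{1-o(1)}$. In Section 5, we show that it can nevertheless be met with overcharge $o(k)$. Table 1 summarizes the results. All logarithms are to base 2.

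| Bidders | Payment non-decreasing in | Lower bound | Upper bound |
|---|---|---|---|
| single-minded | own bid | $1$ | $1$ [Markakis and Tsikiridis, 2019] |
| multi-minded | all own bids | $(k+1)/2$ | $(k+1)/2$ |
| multi-minded | own winning bid | $k/2^{7\sqrt{\log k}}$ for large $k$ | $O(k\log\log k/\log k)$ |

*Table 1: Best worst-case overcharge of a core-selecting rule with $k$ winners. In the last two rows, the lower bounds need two bundles per bidder, while the upper bounds allow any number.*

## 2 Formal Model

### 2.1 Combinatorial Auctions and the Core

A *domain* consists of finite sets of goods and bidders, together with a list of non-empty *bundles of interest* for each bidder. We write $N$ for the set of bidders. Bidder $i$ bids $b_i(K)\ge 0$ on each of his bundles $K$, and $b_i(\emptyset)=0$. An *allocation* $x$ gives each bidder $i$ a set $x_i$ that is either empty or one of his bundles, and these sets are disjoint. It is *efficient* if it maximizes $\sum_i b_i(x_i)$.

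The *winners* are $N_x=\{i:x_i\neq\emptyset\}$. We write $\beta_i=b_i(x_i)$ and call this the *winning bid* of $i$. His bids on other bundles are *losing bids*. A payment rule assigns a vector $p(b,x)$ to each bid profile $b$ and each allocation $x$ that is efficient for $b$. It may be tailored to the domain.

For a vector $p$, let $p(S)=\sum_{i\in S}p_i$. The *opportunity cost* of a set $S\subseteq N$ is

$$c(S)=\max_{x'}\sum_{j\notin S}\bigl(b_j(x'_j)-\beta_j\bigr),\tag{1}$$

where $x'$ ranges over all allocations. In particular, $c(\{i\})$ is the VCG payment of $i$. The *core* consists of all $p\le\beta$ with $p(S)\ge c(S)$ for every $S\subseteq N$. A rule is *core-selecting* if its payments always lie in the core.

Taking $x'=x$ shows that $c\ge0$, and efficiency gives $c(\emptyset)=0$. Core payments are therefore non-negative, and losers pay nothing. Removing a loser from $S$ cannot lower $c(S)$, so it suffices to check sets $S\subseteq N_x$. We write $R=R(b,x)$ for the minimum of $p(N)$ over the core. Note that $c(S)\le R$ for all $S$.

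**Lemma 1.** *Let $x$ be efficient for $b$.*

1. *For fixed $x$, the cost $c(S)$ does not depend on the bids of members of $S$.*
2. *If a winner raises only his winning bid, then no $c(S)$ increases.*
3. *Let $q\in\mathbb R^{N_x}_{\ge0}$ satisfy $q(S)\ge c(S)$ for all $S\subseteq N_x$. Then charging each winner $p_i=\min(\beta_i,q_i)$, and each loser nothing, gives a point in the core.*

*Proof.* The first claim is immediate from (1). For the second, the term $b_i(x_i')-\beta_i$ stays zero if $x'_i=x_i$ and falls otherwise. For the third, let $U=\{i\in S:q_i>\beta_i\}$. Since bids are non-negative, (1) gives $c(S\setminus U)\ge c(S)-\beta(U)$. Hence $p(S)=\beta(U)+q(S\setminus U)\ge c(S)$. ∎

### 2.2 Monotonicity and Overcharge

We split the property of Bosshard *et al.* [2018] into two parts.

**Definition 1.** Consider bid profiles $b,b'$ that differ only in the bids of bidder $i$, with $b'_i\ge b_i$, and an allocation $x$ that is efficient for both. A rule is **non-decreasing** if $p_i(b',x)\ge p_i(b,x)$ in all such cases. It is **non-decreasing in winning bids** if this holds whenever only the bid on $x_i$ changes. It is **non-decreasing in losing bids** if this holds whenever the bid on $x_i$ does not change.

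The two parts together are equivalent to the whole: one can raise the winning bid first, which keeps $x$ efficient, and the losing bids afterwards.

**Definition 2.** The **overcharge** of a core-selecting rule for $k$ winners is the infimum of all $\rho\ge1$ such that $\sum_i p_i(b,x)\le\rho R(b,x)$ whenever $x$ is efficient for $b$ and $|N_x|=k$.

## 3 The Price of Non-decreasing Payments

In this section, we determine the best overcharge of a non-decreasing rule exactly.

### 3.1 The Half-Share Rule

By Lemma 1, a winner cannot influence the cost of any set that contains him. We therefore price him using those sets alone. This resembles the setting of Papadimitriou and Yannakakis [1993], where each variable of a linear program is chosen knowing only the constraints in which it occurs. For a winner $i$, let

$$C_i=\max\{c(S): i\in S\subseteq N_x\}.$$

The *half-share rule* charges him $\min(\beta_i,q_i)$, where $q_i=\max\{c(\{i\}),\,C_i/2\}$.

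**Proposition 1.** *In every domain, the half-share rule is core-selecting and non-decreasing, and its overcharge for $k$ winners is at most $(k+1)/2$.*

*Proof.* The vector $q$ satisfies the singleton constraints by definition. In a larger set $S$, each member has $q_i\ge c(S)/2$, so $q(S)\ge c(S)$. By Lemma 1, the rule is core-selecting. The same lemma shows that $q_i$ does not depend on $b_i$, so the rule is non-decreasing.

Every $q_i$ is at most $R$, and $q_i>R/2$ requires $c(\{i\})>R/2$. Since $\sum_i c(\{i\})\le R$, this happens for at most one winner. The revenue is thus at most $R+(k-1)R/2$. ∎

### 3.2 A Matching Lower Bound

The half-share rule may seem wasteful, but its guarantee cannot be improved. Suppose that two winners jointly owe $1$, and that either of them can shift the whole debt to the other by raising a losing bid. A non-decreasing rule must keep charging him his old share after he does so. We build a domain in which this happens for every pair of winners.

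| Bidder | Bundle | Bid |
|---|---|---|
| $i\in\{1,\dots,k\}$ | $\{A_i,B_i\}$ | $1^*$ |
| | $\{A_i\}$ | $0$ if $i\in J$, and $1-\varepsilon$ otherwise |
| $k+1$ | $\{B_1,\dots,B_k\}$ | $1-\varepsilon$ |

*Table 2: The bid profile $b^J$ for a non-empty set $J\subseteq\{1,\dots,k\}$. An asterisk indicates a winning bid.*

**Theorem 1.** *For each $k\ge2$, there is a domain with $k+1$ bidders, each with at most two bundles, in which every core-selecting rule that is non-decreasing in losing bids has overcharge at least $(k+1)/2$ for $k$ winners. Hence $(k+1)/2$ is the best overcharge that non-decreasing core-selecting rules can guarantee in all domains.*

*Proof.* Take the profiles in Table 2 with $0<\varepsilon<1/k$, and let $x$ give $\{A_i,B_i\}$ to each $i\le k$. Its welfare is $k$. Since $J\ne\emptyset$, an allocation serving bidder $k+1$ has welfare at most $k(1-\varepsilon)$. Thus $x$ is the unique efficient allocation for every $b^J$. Write $p^J=p(b^J,x)$.

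Serving bidder $k+1$ and giving $\{A_i\}$ to each winner $i\notin J$ shows that

$$p^J(J)\ge c(J)\ge 1-\varepsilon-(k-|J|)\varepsilon\ge1-k\varepsilon .$$

For $J=\{j\}$, all costs are at most $1$. Moreover, $c(S)=0$ if $j\notin S$, because serving bidder $k+1$ gains $1-\varepsilon$ and loses the winning bid of $j$. Charging $1$ to $j$ alone is therefore in the core, and $R(b^{\{j\}},x)\le1$.

For $i\ne j$, the profile $b^{\{j\}}$ arises from $b^{\{i,j\}}$ when $i$ raises his losing bid. Hence $p_i^{\{j\}}\ge p_i^{\{i,j\}}$, and

$$\sum_{j=1}^k p^{\{j\}}(N)\ \ge\ \sum_{j=1}^k p_j^{\{j\}}+\sum_{i<j\le k}\Bigl(p_i^{\{i,j\}}+p_j^{\{i,j\}}\Bigr)\ \ge\ \frac{k(k+1)}2\,(1-k\varepsilon).$$

At some $b^{\{j\}}$, the revenue is thus at least $(1-k\varepsilon)(k+1)/2$. Letting $\varepsilon\to0$ proves the lower bound, and Proposition 1 matches it. ∎

**Discussion.** If ties are allowed, we can take $\varepsilon=0$. The rule then collects more than half of the first-price revenue $k$ at a profile where the VCG payments are in the core and sum to $1$. The case $k=2$ shows that, already in a domain with three bidders, no minimum-revenue core-selecting rule is non-decreasing.

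## 4 Monotonicity in Winning Bids

We now drop all requirements on losing bids. This might appear to remove the conflict. Raising a winning bid only enlarges the core, so the rule could keep charging the same payments.

The difficulty is that one profile can be reached from many others, each time through a raise by a different bidder. The rule must then keep up the payments of all these bidders at once. If its revenue is low, most of them must have been paying almost nothing *before* their raise. We construct a domain in which these are exactly the bidders who need to pay, because otherwise the core constraints fall on a huge number of other winners.

### 4.1 A Set System Built from Checksums

Write $[n]=\{1,\dots,n\}$. Fix an integer $d\ge1$, let $F$ be the additive group $\mathbb F_2^d$, and set

$$\sigma=|F|=2^d,\qquad Q=d\sigma^d,\qquad \lambda=4d^3\sigma .$$

**Lemma 2.** *There are maps $\varphi_1,\dots,\varphi_\lambda:[d]\times[Q]\to\{0,1\}$ with the following property. If $u,u'\in[Q]^d$ differ in every coordinate, then some $\ell$ satisfies $\varphi_\ell(g,u_g)\neq\varphi_\ell(g,u'_g)$ for all $g\in[d]$.*

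*Proof.* Choose all values independently and uniformly. A given map works for a given pair with probability $1/\sigma$. Since $\ln Q<2d^2$, the probability that some pair has no working map is at most $Q^{2d}e^{-\lambda/\sigma}<1$. ∎

A *position* is a pair $\pi=(g,r)\in[d]\times F$. A *state* $a$ assigns a value $a_\pi\in[Q]$ to each of the $d\sigma$ positions. A vector $P\in F^d$ *marks* the $d$ positions $(g,P_g)$, for $g\in[d]$. For each $\ell\in[\lambda]$, a state has a checksum $\chi_\ell(a)\in F^d$ with components

$$\chi_\ell(a)_g=\sum_{r\in F}\varphi_\ell(g,a_{g,r})\cdot r .$$

Each component is a syndrome of the kind used by Hamming [1950]: flipping the bit at position $(g,r)$ adds $r$ to it.

Our set system has two kinds of elements, all of which will be winners. There is a *selector* $(\pi,v)$ for each position $\pi$ and each $v\in[Q]$. There is a *leaf* $(\ell,y)$ for each $\ell\in[\lambda]$ and each $y\in F^d$. Define

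$$
\begin{aligned}
E(a)&=\{(\pi,a_\pi):\pi\text{ is a position}\},\\
H(a)&=E(a)\cup\{(\ell,\chi_\ell(a)):\ell\in[\lambda]\},\\
D(a,P)&=\{(\pi,a_\pi):P\text{ marks }\pi\}\cup\{(\ell,\chi_\ell(a)+P):\ell\in[\lambda]\}.
\end{aligned}
$$

The sets $D(a,P)$ will carry core constraints. The next lemma will allow the small set $H(a)$ to pay for all the constraints present in state $a$.

**Lemma 3.** *If states $a$ and $a'$ agree at all positions not marked by $P$, then $H(a)$ intersects $D(a',P)$.*

*Proof.* If the states also agree at a marked position, then both sets contain the corresponding selector. Otherwise, apply Lemma 2 to their values at the marked positions. For some $\ell$, all $d$ marked bits flip, while the other bits are unchanged. Hence $\chi_\ell(a)=\chi_\ell(a')+P$, and the two sets share a leaf. ∎

### 4.2 From the Set System to an Auction

Each selector bids on a private good and on one larger bundle, like the two-bundle bidder in the corrigendum of Bosshard *et al.* [2018]. Raising his bid on the private good cancels his marginal bid for the additional goods, and thereby switches off some core constraints. In the following lemma, $E$ is the set of selectors who have not raised their bids.

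**Lemma 4.** *There is a domain with $O(d^3\sigma^{d+1})$ bidders, each with at most two bundles, together with an allocation $x$, a number $V=O(d^4\sigma^2)$, and a bid profile $b^E$ for every set $E$ of selectors, such that:*

1. *The allocation $x$ is the unique efficient allocation for every $b^E$, and all selectors and leaves are winners.*
2. *For $j\in E$, the profile $b^{E\setminus\{j\}}$ arises from $b^E$ when $j$ raises only his winning bid.*
3. *For every state $a$, each point $p$ in the core at $b^{E(a)}$ satisfies $p(D(a,P))\ge1/2$ for all $P\in F^d$.*
4. *If $E\subseteq E(a)$ for some state $a$, then $R(b^E,x)\le2V$.*

*These four properties persist if we add any number of winners who each bid $1$ on a new good of their own.*

*Proof.* See Appendix A. ∎

### 4.3 The Lower Bound

**Theorem 2.** *For every sufficiently large $k$, there is a domain with at most $2k$ bidders, each with at most two bundles, in which every core-selecting rule that is non-decreasing in winning bids has overcharge at least $k/2^{7\sqrt{\log k}}$ for $k$ winners.*

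*Proof.* Let $d=\lfloor\sqrt{\log k}\rfloor-1$, so that $2^{(d+1)^2}\le k<2^{(d+2)^2}$. For large $k$, the domain of Lemma 4 has at most $\sigma^{d+2}\le k$ bidders, and $128V\le\sigma^3$. Add winners until $x$ has exactly $k$ of them. There are then at most $2k$ bidders.

Consider a rule as in the statement with finite overcharge $\rho$. Write $p^E=p(b^E,x)$ and $Z=2V\rho$. By property 4, $p^E(N)\le Z$ whenever $E\subseteq E(a)$ for some state $a$.

We first find a state $a$ in which the selectors in $E(a)$ pay little. Fix a position $\pi$ and values at all other positions, and let $E_0$ be the set of the $d\sigma-1$ corresponding selectors. By monotonicity in winning bids,

$$\sum_{v\in[Q]}p_{(\pi,v)}^{E_0\cup\{(\pi,v)\}}\ \le\ \sum_{v\in[Q]}p_{(\pi,v)}^{E_0}\ \le\ Z .$$

For a uniformly random state $a$, the selector $(\pi,a_\pi)$ therefore pays at most $Z/Q$ in expectation at $b^{E(a)}$. Summing over all positions, we obtain a state $a$ for which $p=p^{E(a)}$ satisfies

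$$p(E(a))\le\frac{d\sigma Z}{Q}=\frac{Z}{\sigma^{d-1}} .\tag{2}$$

Now sum the constraints of property 3 over all $P\in F^d$. Each leaf belongs to exactly one set $D(a,P)$. Each selector in $E(a)$ belongs to exactly $\sigma^{d-1}$ of them, and no other selector occurs. Using (2),

$$\frac{\sigma^d}{2}\ \le\ p(\text{leaves})+\sigma^{d-1}p(E(a))\ \le\ 2Z=4V\rho .$$

It follows that

$$\rho\ \ge\ \frac{\sigma^d}{8V}\ \ge\ 16\,\sigma^{d-3}\ =\ 2^{(d+2)^2-7d}\ \ge\ \frac{k}{2^{7\sqrt{\log k}}}.\qquad∎$$

**Discussion.** Theorems 1 and 2 assume neither anonymity, continuity nor efficient computability. They also cover randomized rules whose expected payments are monotone, with revenue measured in expectation, because the core is convex.

## 5 The Sunflower Rule

Theorem 2 falls slightly short of a linear bound. In this section, we show that no linear bound holds.

Constraints on more than $d$ winners can be met by asking each winner for $C_i/d$. The small constraints are the costly ones. If many of them share a common part and are otherwise disjoint, then any cheap core point puts almost all of the burden on the common part. Our rule transfers the cost there explicitly. A raise by bidder $i$ can only undo transfers to sets that do not contain him, and this cannot lower his payment. Replacing a sunflower by its kernel is a classical device, used for instance by Razborov [1985].

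### 5.1 Definition of the Rule

Let $x$ have $k$ winners. For $k<2^{10}$, we use the half-share rule. Otherwise, let $d\ge2$ be the largest integer with $d^{5d}\le k$, and let $t=d(d+1)$.

A *sunflower with kernel $T$* consists of $t$ sets that strictly contain $T$ and whose pairwise intersections all equal $T$. The lemma of Erdős and Rado [1960] states that every family of more than $j!\,(t-1)^j$ distinct sets of size $j\ge1$ contains a sunflower, possibly with an empty kernel.

Call $T\subseteq N_x$ *small* if $1\le|T|\le d$. We define $\hat c$ on small sets in order of decreasing size:

$$\hat c(T)=\max\Bigl\{c(T),\ \max_{T_1,\dots,T_t}\ \min_{j\in[t]}\hat c(T_j)\Bigr\}.$$

The inner maximum ranges over sunflowers of small sets with kernel $T$, and is omitted if there are none. We put $\hat c(\emptyset)=0$. The *excess* of a small set is

$$e(T)=\hat c(T)-\max_{T'\subsetneq T}\hat c(T').$$

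The *sunflower rule* charges each winner $\min(\beta_i,q_i)$, where

$$q_i=\max\Bigl\{C_i/d,\ \max_{T\ni i,\ T\text{ small}}e(T)\Bigr\}.$$

### 5.2 Analysis

**Theorem 3.** *In every domain, the sunflower rule is core-selecting and non-decreasing in winning bids. For $k\ge2^{10}$ winners, its overcharge is at most $2k/d=O(k\log\log k/\log k)$.*

*Proof.* By Proposition 1, we may assume that $k\ge2^{10}$.

*Monotonicity.* By induction, $\hat c(T)$ is a non-decreasing function of the costs $c(S)$ with $S\supseteq T$. Suppose that $i$ raises his winning bid. By Lemma 1, no value of $\hat c$ increases, while $C_i$ and all $\hat c(T)$ with $i\in T$ stay the same. Hence $e(T)$ does not fall for any $T\ni i$, and neither does $\min(\beta_i,q_i)$.

*Core constraints.* We have $q\ge0$. If $|S|>d$, then $q(S)\ge|S|\,c(S)/d\ge c(S)$. For $|S|\le d$, we show that $q(S)\ge\hat c(S)$ by induction on $|S|$, starting with the empty set. Let $T'\subsetneq S$ attain the maximum in the definition of $e(S)$, and pick $i\in S\setminus T'$. Then

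$$q(S)\ge q(T')+q_i\ge\hat c(T')+e(S)=\hat c(S).$$

Since $\hat c\ge c$, Lemma 1 shows that the rule is core-selecting.

*Revenue.* We have $0\le\hat c\le R$, and thus $q_i\le R$ for all $i$. So we may assume that $R>0$. Let $p^*$ be a core point with revenue $R$. We claim that every small set satisfies

$$\hat c(T)\le p^*(T)+(d-|T|)\,R/t.\tag{3}$$

We use induction in order of decreasing size. First, $c(T)\le p^*(T)$. Second, in a sunflower with kernel $T$ the sets $T_j\setminus T$ are disjoint, so one of them has $p^*(T_j\setminus T)\le R/t$. As $|T_j|>|T|$, the induction hypothesis bounds $\hat c(T_j)$ by the right side of (3). This proves the claim.

Call a small set *critical* if $e(T)>R/d$. For such a set, $\hat c(T)>R/d$, and (3) gives

$$p^*(T)>\frac Rd-\frac{dR}{t}=\frac Rt .$$

Hence no $t$ critical sets are pairwise disjoint. Nor can critical sets form a sunflower with a non-empty kernel $T$: the member $T_j$ with the least value of $\hat c$ would have $\hat c(T_j)\le\hat c(T)$, and so $e(T_j)\le0$.

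By the Erdős–Rado lemma, there are at most $j!\,t^j$ critical sets of size $j$. The number of winners who belong to a critical set is therefore at most

$$\sum_{j=1}^d j\cdot j!\,t^j\ \le\ (d+1)!\,t^d\ \le\ d^{\,d+1}d^{\,3d}\ \le\ d^{\,5d-1}\ \le\ k/d .$$

Each of them pays at most $R$, and every other winner pays at most $R/d$. The revenue is thus at most $2kR/d$. Finally, the choice of $d$ gives $d=\Theta(\log k/\log\log k)$. ∎

## 6 Conclusion

For single-minded bidders, non-decreasing core payments require no extra revenue. With two bundles per bidder, they require a worst-case factor of exactly $(k+1)/2$. Asking for monotonicity only in winning bids lowers this factor to $o(k)$, but it remains $k^{1-o(1)}$. A designer who wants both monotone payments and core revenue close to the minimum must therefore restrict the domain.

Our bounds for winning bids determine the exponent of $k$, but they leave a gap in the lower-order factor. We have also made no attempt to compute our two rules efficiently. Closing the gap, and identifying multi-minded domains that admit constant overcharge, are natural next steps.

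## References

[Abhishek and Hajek, 2012] V. Abhishek and B. Hajek. On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131, 2012.

[Beck and Ott, 2013] M. Beck and M. Ott. Incentives for overbidding in minimum-revenue core-selecting auctions. Working paper, 2013.

[Bosshard and Seuken, 2021] V. Bosshard and S. Seuken. The cost of simple bidding in combinatorial auctions. In *EC*, 2021. Full version: arXiv:2011.12237.

[Bosshard *et al.*, 2018] V. Bosshard, Y. Wang, and S. Seuken. Non-decreasing payment rules for combinatorial auctions. In *IJCAI*, 2018. Version with corrigendum: arXiv:2206.03857.

[Day and Cramton, 2012] R. Day and P. Cramton. Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research*, 60(3), 2012.

[Day and Milgrom, 2008] R. Day and P. Milgrom. Core-selecting package auctions. *International Journal of Game Theory*, 36:393–407, 2008.

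[Day and Raghavan, 2007] R. Day and S. Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. *Management Science*, 53(9), 2007.

[Erdős and Rado, 1960] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[Fritsch *et al.*, 2022] R. Fritsch, Y. Lee, A. Meier, Y. Wang, and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.

[Goel *et al.*, 2015] G. Goel, M. R. Khani, and R. Paes Leme. Core-competitive auctions. In *EC*, 2015.

[Hamming, 1950] R. W. Hamming. Error detecting and error correcting codes. *Bell System Technical Journal*, 29(2):147–160, 1950.

[Lamy, 2010] L. Lamy. Core-selecting package auctions: a comment on revenue-monotonicity. *International Journal of Game Theory*, 39:503–510, 2010.

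[Markakis and Tsikiridis, 2019] E. Markakis and A. Tsikiridis. On core-selecting and core-competitive mechanisms for binary single-parameter auctions. In *WINE*, 2019.

[Papadimitriou and Yannakakis, 1993] C. H. Papadimitriou and M. Yannakakis. Linear programming without the matrix. In *STOC*, 1993.

[Razborov, 1985] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4):798–801, 1985.

## Appendix A: Proof of Lemma 4

There are too many pairs $(a,P)$ to give each its own losing bidder. Instead, we let a blocking coalition spell out the pair and compute its checksums step by step.

**Slots and options.** We introduce four kinds of *slots*, each with its own set of *options*. Fix an ordering of $F$.

- For each $g\in[d]$, a *mark slot* has one option for each choice of $P_g\in F$.
- For each position $\pi=(g,r)$, a *value slot* has options $(v,\text{marked})$ and $(v,\text{unmarked})$ for $v\in[Q]$. Either one sets $a_\pi=v$. We require that the option is marked if and only if $P_g=r$.
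- For each $\ell\in[\lambda]$ and position $(g,r)$, a *sum slot* has options $(u,u')\in F^2$. We require $u'=u+\varphi_\ell(g,a_{g,r})\,r$. If $r$ is the first element of $F$, we require $u=P_g$. Otherwise, $u$ must equal the entry $u'$ of the preceding sum slot with the same $\ell$ and $g$.
- For each $\ell\in[\lambda]$, a *result slot* has options $y\in F^d$. For each $g$, we require that $y_g$ equals the entry $u'$ of the last sum slot for $\ell$ and $g$.

Each requirement involves only two slots. Two distinct options *conflict* if they belong to the same slot or jointly violate a requirement. The number of slots is

$$V=d+d\sigma+\lambda d\sigma+\lambda=O(d^4\sigma^2).$$

A conflict-free set has at most $V$ options, and we call it a *solution* if it has exactly $V$. Solutions correspond bijectively to pairs $(a,P)$. In the solution for $(a,P)$, result slot $\ell$ holds $\chi_\ell(a)+P$.

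**Goods and bids.** Each selector or leaf $j$ has a private good $h_j$. There is also one *auxiliary good* for each conflicting pair of options. Let $K_o$ be the set of auxiliary goods whose pair includes option $o$. This set is non-empty, because every slot has at least two options. For $o\ne o'$, the sets $K_o$ and $K_{o'}$ intersect exactly when the options conflict. The profile $b^E$ is as follows.

- An *anchor* $z$ bids $V-\frac12$ on the set of all auxiliary goods.
- Each leaf $j$ bids $1$ on $\{h_j\}$.
- Each selector $j=(\pi,v)$ bids $1$ on $\{h_j\}$ if $j\in E$, and $2$ otherwise. He *owns* the option $o=(v,\text{unmarked})$ of value slot $\pi$, and always bids $2$ on the *option bundle* $\{h_j\}\cup K_o$.
- Every other option $o$ is owned by a new single-minded bidder, who bids $1$ on its option bundle. This bundle is $K_o\cup\{h_{(\pi,v)}\}$ for the option $(v,\text{marked})$ of value slot $\pi$. It is $K_o\cup\{h_{(\ell,y)}\}$ for the option $y$ of result slot $\ell$. In all other cases it is $K_o$.

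The bidders are the anchor, the $\lambda\sigma^d$ leaves, and one owner for each of the $d\sigma+2d\sigma Q+\lambda d\sigma^3+\lambda\sigma^d$ options. Their number is $O(d^3\sigma^{d+1})$. Let $x$ give the anchor his bundle and every selector and leaf his private good. Property 2 holds by construction.

**Gains.** Given an allocation $x'$, call $\gamma_j=b_j(x'_j)-\beta_j$ the *gain* of bidder $j$. We say that $x'$ *uses* an option if its owner receives the option bundle. The used options are conflict-free, and we have three facts.

(a) A bidder has positive gain only if he receives an option bundle and is not a selector outside $E$. In that case his gain is $1$.

(b) If any option is used, then the anchor receives nothing, so $\gamma_z=-(V-\frac12)$.

(c) If the used options form the solution for $(a',P)$, then the private good of each $j\in D(a',P)$ goes to another bidder. Thus $j$ receives nothing, and $\gamma_j\le-1$.

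**Property 1.** Let $x'\ne x$. If $x'$ uses no option, then some winner receives nothing and nobody gains. If it uses between $1$ and $V-1$ options, the total gain is at most $(V-1)-(V-\frac12)$. If it uses $V$ options, the total gain is at most $V-(V-\frac12)-1$. The total is negative in each case, so $x$ is the unique efficient allocation.

**Property 3.** Let $E=E(a)$ and $S=D(a,P)\cup\{z\}$. Consider the allocation that uses the solution for $(a,P)$, gives nothing to $S$, and otherwise agrees with $x$. The $V$ owners of the used options lie outside $S$, and the selectors among them belong to $E$. Each of these owners gains $1$, and everyone else outside $S$ gains $0$. Hence $c(S)\ge V$. A core point has $p_z\le V-\frac12$, so it satisfies $p(D(a,P))\ge\frac12$.

**Property 4.** Let $E\subseteq E(a)$. Charge $V-\frac12$ to the anchor, $\frac12$ to each member of $H(a)$, and nothing to anyone else. This vector $p$ satisfies $p\le\beta$. Its revenue is at most $2V$, since $|H(a)|=d\sigma+\lambda\le V$. It remains to show that, for every set $S$ and allocation $x'$,

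$$\sum_{j\notin S}\gamma_j-p(S)\le0 .\tag{4}$$

Each bidder contributes either $\gamma_j$ or $-p_j$ to the left side. If no option is used, then no contribution is positive. Otherwise, by (b), the anchor contributes $-(V-\frac12)$ whether or not he is in $S$. By (a), inequality (4) then holds unless $V$ owners contribute $1$ each.

In that case, the used options form the solution for some $(a',P)$, and the owners of its unmarked value options all lie in $E\subseteq E(a)$. So $a$ and $a'$ agree at all positions not marked by $P$. Lemma 3 yields a bidder $j\in H(a)\cap D(a',P)$. He contributes $-\frac12$ if $j\in S$, and at most $-1$ otherwise, by (c). The left side of (4) is therefore at most $V-(V-\frac12)-\frac12=0$.

Finally, consider added winners who each bid $1$ on a new good. They never have positive gain. They keep their goods in the proof of property 3, and they are charged nothing in the proof of property 4. All four arguments thus remain valid. ∎
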